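# Nonparametric estimation for irregularly sampled pure jump Lévy processes with arbitrarily dependent observation errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate $g(x)=x\nu(x)$, where $\nu$ is the Lévy density of a pure jump process with finite variation and six moments. The process is observed at high frequency, at deterministic irregular times in $[0,T]$. The data carry an independent noise and, in addition, errors that may depend in any way on the whole path. Given bounds on the sizes of the noise and of the errors, we build an adaptive estimator and prove an oracle inequality for its $\mathbb L^2$-risk, for $g$ and $xg$ in $\mathbb L^2$. When the mesh and the independent noise are small enough, we also determine the minimax risk over weighted Sobolev balls of any regularity $a>0$. For errors with root mean square at most $\sigma\le1$, it has order $T^{-2a/(2a+1)}+\sigma^{2a/(a+1)}$ if $a>1/2$ and $T^{-2a/(2a+1)}+\sigma^{4a/3}$ if $a<1/2$, with an explicit logarithm at $a=1/2$. The estimator attains these rates without knowing $a$.

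**Keywords.** Adaptive estimation. Coupling. Endogenous errors. Irregular sampling. Lévy processes. Minimax rates.

## 1. Introduction

Lévy processes are a standard model for prices that move by jumps. Recorded prices differ from the model, and the difference is seldom independent of the price: a rounding error, for instance, is a function of it. We study how well the jump law can be recovered when only the size of such errors is known.

Let $(L_t)$ be a Lévy process with
$$\mathbb E e^{iuL_t}=e^{t\Psi(u)},\qquad \Psi(u)=\int(e^{iux}-1)\nu(x)dx,\qquad \int|x|\nu(x)dx<\infty. \tag{1}$$
The function $g(x)=x\nu(x)$ has Fourier transform $-i\Psi'$. For exact observations, methods based on the empirical characteristic function are well developed: see Neumann and Reiß (2009) and Comte and Genon-Catalot (2009, 2010a). Irregular sampling is treated by Bec and Lacour (2015) for the pointwise risk and by Kappus (2015) at low frequency.

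Our starting point is Comte and Genon-Catalot (2010b). Their Theorem 6.1 is an oracle inequality for $n$ observations with step $\Delta$ and an i.i.d. noise $\delta\varepsilon_k$ independent of $L$. It requires $\delta=\Delta^4$, $n\Delta^3\le1$, eight moments and a condition on the characteristic function of the noise. Their Theorem 6.2 covers irregular sampling without noise. Later, Vetter (2014) estimated the Lévy distribution function under microstructure noise by a modified pre-averaging. Garnier (2024) estimated a jump density from many independent paths with independent noise.

We consider, at times $0=t_0<t_1<\dots<t_n=T$, the observations
$$U_k=L_{t_k}+\delta\varepsilon_k+e_k,\qquad k=1,\dots,n. \tag{2}$$
The *noise* $(\varepsilon_k)$ is independent of $L$. The *errors* $(e_k)$ may be biased, serially dependent, and chosen with knowledge of $L$ and of the noise. To our knowledge, no rate for the Lévy density is available in this model. We obtain two results.

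1. An oracle inequality holds for a single estimator, which uses known bounds on the noise and error levels (Theorem 5.1). For $e=0$ and small sampling intervals, it implies the bounds of both theorems quoted above, up to constants and under weaker assumptions. For Sobolev regularity $a>1/2$, their conditions $\delta=\Delta^4$ and $n\Delta^3\le1$ become $\delta^2\Delta\le cT^{-2/(2a+1)}$ and $\Delta\le c$.
2. Under a smallness condition on the mesh and on $\delta$, this estimator is minimax over weighted Sobolev balls, for every $a>0$ and every error level $\sigma\le1$ (Theorem 6.1). For $a>1/2$, the errors leave the usual rate unchanged if and only if $\sigma=O(T^{-(a+1)/(2a+1)})$.

The closest work on arbitrary small errors is Chao and Dobriban (2023), who find the pointwise minimax rate for a density when an i.i.d. sample is perturbed in Wasserstein distance. In (2) the errors act on the positions of the process, whereas the unknown law is that of its jumps. Transporting the jumps one by one would create errors that grow with time. Our lower bound therefore rests on a coupling in which two different Lévy processes keep returning to the same position.

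Section 2 gives the assumptions, and Section 3 the orders of the bias and of the jump activity. Section 4 studies estimators for a fixed window and frequency band. Section 5 defines the adaptive estimator and Section 6 establishes its optimality. Section 7 contains concluding remarks. Proofs are in Section 8 and two auxiliary lemmas are in the Appendix.

## 2. Notations and preliminary assumptions

We write $f^*(u)=\int e^{iux}f(x)dx$ and $\|f\|^2=\int|f|^2$. The function $f_m$ is defined by $f_m^*=f^*1_{[-m,m]}$. Throughout, $T\ge32$. Set $\Delta_k=t_k-t_{k-1}$, $\Delta=\max_k\Delta_k$ and
$$\Delta_*=\min\Big\{h>0:\ \sum_k\Delta_k1_{\Delta_k>h}\le T/32\Big\}.$$
Then $\Delta_*\le\Delta$ and, by Markov's inequality, $\Delta_*\le32\sum_k\Delta_k^2/T$. The collection of windows is
$$\mathcal H=\{2^{-i}:\ i\ge0,\ 2^{-i}\ge\Delta_*\vee T^{-1}\}.$$

For $h\in\mathcal H$, cut $\{1,\dots,n\}$ from left to right into blocks $I$. A block is closed as soon as its length $|I|=\sum_{k\in I}\Delta_k$ reaches $h$, and an incomplete last block is dropped. A block is *regular* if $|I|\le2h$. Its *span* is $\bigcup_{k\in I}(t_{k-1},t_k]$. For a sequence $(y_k)$, let $\bar y(I)=|I|^{-1}\sum_{k\in I}\Delta_ky_k$. We assume:

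**(H1)** $\int(|x|+x^6)\nu(x)dx+\|g\|^2+\|xg\|^2\le M$.

**(H2)** The $\varepsilon_k$ are independent, centered, with variances at most 1, and independent of $L$.

**(H3)** For some $\sigma\ge0$ and $\kappa\in[0,1]$, almost surely, for all $h\in\mathcal H$,
$$\rho_h^2:=\frac hT\sum_{I\text{ regular}}\bar e(I)^2\ \le\ s_h^2:=\sigma^2h^{-\kappa}.$$

The estimator uses $\delta,\sigma,\kappa$, but not $M$. By Jensen's inequality,
$$\rho_h^2\le T^{-1}\sum_k\Delta_ke_k^2. \tag{3}$$
So (H3) with $\kappa=0$ holds for all errors with root mean square at most $\sigma$, such as those due to rounding on a grid of mesh $2\sigma$. Positive values of $\kappa$ describe errors that partly cancel when averaged (see Remark 5.1).

The symbol $\lesssim$ hides a constant depending only on $M$, or only on $(a,R)$ when the class $\mathcal G(a,R)$ below is involved.

## 3. Systematic bias and jump activity

Besides the bias $\|g-g_m\|^2$, our bounds involve the activity of the jumps at resolution $1/m$:
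$$\Lambda(m)=1+\int_{|x|>1/m}\nu(x)dx+m\sup_y\int_{|x-y|\le1/m}(1+x^2)|g(x)|dx,\qquad m\ge1.$$
Under (H1), we have
$$\int\min(1,m|x|)\nu(x)dx\le\Lambda(m)\lesssim m. \tag{4}$$

| Process | $\Vert g-g_m\Vert^2$ | $\Lambda(m)$ |
|---|---|---|
| Compound Poisson, exponential jumps | $O(m^{-3})$ | $O(1)$ |
| Gamma process | $O(m^{-1})$ | $O(\ln m)$ |
| $\nu(x)=x^{b-3/2}e^{-x}1_{x>0}$, $0<b<1/2$ | $O(m^{-2b})$ | $O(m^{1/2-b})$ |

Table 1. Bias and activity in three examples.

Let $\|f\|_{(a)}^2=(2\pi)^{-1}\int(1+u^2)^a|f^*(u)|^2du$. For $a,R>0$, define the weighted Sobolev ball
$$\mathcal G(a,R)=\Big\{g=x\nu:\ \nu\ge0,\ \ \|g\|_{(a)}+\|x^2g\|_{(a)}+\int x^6\nu(x)dx\le R\Big\}.$$
Its elements satisfy (H1) with $M$ depending only on $R$, and $\|g-g_m\|^2\le R^2m^{-2a}$. For $m=2^J$, put
$$\lambda_a(m)=\Big(\sum_{j=0}^J2^{j(1-2a)}\Big)^{1/2}\ \ge\ 1\vee m^{1/2-a}.$$
Its order is $1$ for $a>1/2$, $(1+\ln m)^{1/2}$ for $a=1/2$, and $m^{1/2-a}$ for $a<1/2$.

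**Proposition 3.1.** *If $g\in\mathcal G(a,R)$ and $m=2^J\ge1$, then $\Lambda(m)\lesssim\lambda_a(m)$.*

## 4. Estimators for a fixed window and frequency band

### 4.1. Nested differences

Fix $h\in\mathcal H$. Group the blocks into disjoint consecutive quadruples, and retain those made of four regular blocks. For the $b$-th retained quadruple $(I_1,I_2,I_3,I_4)$, $b=1,\dots,B$, set
$$X_b=\bar U(I_4)-\bar U(I_1),\qquad W_b=\bar U(I_3)-\bar U(I_2),\qquad \tau_b=\bar t(I_3)-\bar t(I_2),$$
and let $S=\sum_b\tau_b$. A superscript $\circ$ denotes a quantity computed with $e=0$, that is, from $L_{t_k}+\delta\varepsilon_k$.

**Proposition 4.1.** *We have $B\le T/(4h)$, $h/2\le\tau_b\le4h$ and $T/32\le S\le T$. Under* (H1)–(H2), *the pairs $(X_b^\circ,W_b^\circ)$ are independent and*
$$\mathbb E\big(W_b^\circ e^{iuX_b^\circ}\big)=\tau_b\,g^*(u)\,\mathbb E e^{iuX_b^\circ}. \tag{5}$$

Identity (5) is exact, whatever the noise law. It is of the type used for repeated measurements by Kotlarski (1967) and Schennach (2004). The use of separated local averages to preserve jump sizes comes from Vetter (2014). In the manner of Kappus (2015), we estimate $g^*$ by a ratio of sums, $N/D$, where
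$$N(u)=\frac1S\sum_bW_be^{iuX_b},\qquad D(u)=\frac1S\sum_b\tau_be^{iuX_b}.$$

### 4.2. An observable error bound

Define the bands $\mathcal B_0=[-1,1]$ and $\mathcal B_j=\{2^{j-1}<|u|\le2^j\}$ for $j\ge1$. Let $|F|_j^2=(2\pi)^{-1}\int_{\mathcal B_j}|F|^2$ and $\gamma_j=|g^*|_j$. The pair $(j,h)$ is called *admissible* if
$$2^j\delta^2\Delta\le h^2\qquad\text{and}\qquad\frac1S\sum_b\tau_b\min(2,2^j|X_b|)+16\cdot2^js_h\le\frac14. \tag{6}$$

With $\beta^2=2Ts_h^2/h$, we measure how far a perturbation of the permitted size can move $N$:
$$\omega_{j,h}=\sup\Big\{\Big|\frac1S\sum_b(W_b+\zeta_b)e^{iu(X_b+\xi_b)}-N(u)\Big|_j:\ \sum_b(\xi_b^2+\zeta_b^2)\le\beta^2\Big\}.$$
This is a continuous function of the data, analogous to the local sensitivity of Nissim, Raskhodnikova and Smith (2007). It vanishes when $\sigma=0$. Our penalty is
$$r_{j,h}^2=\omega_{j,h}^2+4^js_h^2+2^j\Big[\frac1T+\frac6{S^2}\Big(\sum_bW_b^2+\beta^2\Big)\Big]. \tag{7}$$

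**Proposition 4.2.** *Assume* (H1)–(H3) *and $2^j\delta^2\Delta\le h^2$. There is a random variable $Z_{j,h}\ge0$ with $\mathbb EZ_{j,h}^2\lesssim1/T$ such that, whenever $(j,h)$ is admissible,*
$$|N/D-g^*|_j\le2r_{j,h}+\min(1/3,\,22r_{j,h})\,\gamma_j+Z_{j,h}.$$

**Proposition 4.3.** *Assume* (H1)–(H3). *If $m=2^J$ and $h\in\mathcal H$ satisfy $m\delta^2\Delta\le h^2$ and $m^2\delta^2\Delta\le h$, then*
$$\sum_{j=0}^J\mathbb Er_{j,h}^2\lesssim\frac mT+\frac{m^2s_h^2}h\Big(\Lambda(m)+\frac1h+\frac m{\sqrt T}\Big).$$

## 5. Model selection and adaptive estimator

We select one window per band, then apply a block threshold in the spirit of Hall, Kerkyacharian and Picard (1998). For each $j$ with $2^j\le T$, let $\hat h_j$ minimize $r_{j,h}$ among the $h\in\mathcal H$ such that $(j,h)$ is admissible, taking the largest in case of ties. With $N,D$ computed at $\hat h_j$, set
$$\hat g^*=\frac ND\,1\{|N/D|_j>4r_{j,\hat h_j}\}\quad\text{on }\mathcal B_j.$$
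Set $\hat g^*=0$ on $\mathcal B_j$ if no window is admissible or if $2^j>T$. The estimator $\hat g$ is the inverse Fourier transform of $\hat g^*$.

**Theorem 5.1.** *Assume* (H1)–(H3). *There are $c,C>0$, depending only on $M$, such that*
$$\mathbb E\|\hat g-g\|^2\le C\inf_{m\in\mathcal M}\Big\{\|g-g_m\|^2+\frac mT+\sigma^2m^2\Lambda(m)^{1+\kappa}\Big(\Lambda(m)+\frac m{\sqrt T}\Big)\Big\}+C\frac{\ln^2T}T, \tag{8}$$
*where $\mathcal M=\{m=2^J\ge1:\ (\Delta_*+\delta^2\Delta m^2)\Lambda(m)\le c\}$.*

**Corollary 5.1.** *Assume* (H1)–(H2), *$e=0$, $\sigma=0$ and $\delta^2\Delta\le\Delta_*^3$. If $\Delta_*$ is below a constant depending only on $M$, then*
$$\mathbb E\|\hat g-g\|^2\lesssim\inf_{m\ge1}\Big\{\|g-g_m\|^2+\frac mT+\Delta_*^2\int_{-m}^mu^2|g^*(u)|^2du\Big\}+\frac{\ln^2T}T.$$

For regular sampling, $\Delta_*=\Delta$. We then recover the bound of Theorem 6.1 of Comte and Genon-Catalot (2010b) for every $\delta\le\Delta$, with no condition on $n\Delta^3$ or on the characteristic function of the noise. For $\delta=0$, the inequality $\Delta_*\le32\sum\Delta_k^2/T$ gives the bound of their Theorem 6.2. Both comparisons are up to constants depending on $M$.

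**Remark 5.1.** Suppose that the inequalities in (H3) hold only on an event $\Omega$, and that $\ln T\ge M$. Apply Theorem 5.1 to the errors $e_k1_\Omega$. It follows that the projection of $\hat g$ on the ball $\{\|f\|^2\le\ln T\}$ satisfies (8) with the extra term $C\,\mathbb P(\Omega^c)\ln T$.

For example, let $(e_k)$ be martingale differences, possibly dependent on $L$, with conditional fourth moments at most $v^4$. The compensator of the sum defining $\rho_h^2$ is at most $v^2\Delta/h$. By Burkholder's inequality, the remaining martingale has variance $O((h/T)(v^2\Delta/h)^2)$. Chebyshev's inequality and a sum over $h$ give $\mathbb P(\Omega^c)=O(1/T)$ for $\kappa=1$ and $\sigma^2=2v^2\Delta$.

## 6. Minimax rates

Let $\sigma\in[0,1]$ and $\kappa\in[0,1]$. Denote by $m_*$ the largest $m=2^J\ge1$ such that
$$m^{2a+1}\le T\qquad\text{and}\qquad\sigma^2m^{2a+2}\lambda_a(m)^{2+\kappa}\le1. \tag{9}$$
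Fix any noise law satisfying (H2). For an estimator $\tilde g$, let $\mathcal R(\tilde g)$ be the supremum of $\mathbb E\|\tilde g-g\|^2$ over $g\in\mathcal G(a,R)$ and over all errors satisfying (H3). The errors may be defined on any extension of the probability space.

**Theorem 6.1.** *Let $a,R>0$. There are $c_1,c,C>0$, depending only on $(a,R)$, such that, if*
$$\Delta(1+\delta^2m_*^2)\,\lambda_a(m_*)\le c_1, \tag{10}$$
*then*
$$c\,m_*^{-2a}\le\inf_{\tilde g}\mathcal R(\tilde g)\le\mathcal R(\hat g)\le C\,m_*^{-2a}.$$

Solving (9) gives the following rates.

| Regularity | Order of the minimax risk |
|---|---|
| $a>1/2$ | $T^{-2a/(2a+1)}+\sigma^{2a/(a+1)}$ |
| $a=1/2$ | $T^{-1/2}+\sigma^{2/3}(1+\ln(1/\sigma))^{(2+\kappa)/6}$ |
| $0<a<1/2$ | $T^{-2a/(2a+1)}+\sigma^{4a/(3+\kappa(1/2-a))}$ |

Table 2. Minimax rates under condition (10).

The change at $a=1/2$ comes from infinite activity. Frequent small jumps force shorter windows, and they give the errors more occasions to return to zero unnoticed.

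For $a>1/2$, condition (10) holds when $\Delta$ and $\delta^2\Delta T^{2/(2a+1)}$ are below a constant. Thus $\delta$ need not tend to zero. For every $a>0$, it holds for large $T$ under the conditions $n\Delta^3\le1$, $\delta=\Delta^4$ of Comte and Genon-Catalot (2010b).

The theorem also separates noise from errors. Take $a>1/2$ and $\delta^2\Delta$ a small multiple of $T^{-2/(2a+1)}$. This noise leaves the rate $T^{-2a/(2a+1)}$ intact. Errors with local averages of the same size ($\kappa=1$, $\sigma^2=\delta^2\Delta$) slow it to $T^{-2a/((2a+1)(a+1))}$.

Finally, one cannot adapt to both $a$ and $\sigma$. Liu and Gao (2019) found a similar obstruction in Huber's contamination model.

**Proposition 6.1.** *Let $1/2<a'<a$. Suppose that $T\to\infty$, $\Delta\to0$, $\sigma\to0$ and $\sigma T^{(a'+1)/(2a'+1)}\to\infty$. If the maximal risk of $\tilde g$ over $\mathcal G(a',R)$ is $O(T^{-2a'/(2a'+1)})$ when $e=0$, then for large $T$ its maximal risk over $\mathcal G(a,R)$ under* (H3) *satisfies $\mathcal R(\tilde g)\gtrsim\sigma^{2a'/(a'+1)}$.*

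This is of larger order than the rate in Table 2.

## 7. Concluding remarks

One estimator handles irregular sampling, independent noise and arbitrarily dependent errors. Under (10), its dependence on $T$ and on the error level is optimal.

Three limits should be noted. First, we do not claim that the restrictions on $\Delta$ and $\delta$ are necessary, and low frequency data are not covered. Second, the least favourable errors depend on the future of the path, so smaller classes, such as adapted errors or rounding alone, may allow faster rates. Third, for $\sigma>0$ the penalty contains a finite-dimensional maximization for which we give no fast algorithm.

## 8. Proofs

By (1), $L_t$ is the sum of its jumps, which form a Poisson measure $\mathcal N$ with intensity $ds\,\nu(x)dx$. We use Mecke's formula (Last and Penrose (2017), Theorem 4.1): for nonnegative or integrable $F$,
$$\mathbb E\sum_{(s,x)\in\mathcal N}F(s,x,\mathcal N)=\iint\mathbb EF(s,x,\mathcal N\cup\{(s,x)\})\,\nu(x)dx\,ds.$$

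### 8.1. Proof of Proposition 3.1

If $\|f\|_{(a)}\le R$, the Cauchy–Schwarz inequality gives $\int_{-2m}^{2m}|f^*|\lesssim\lambda_a(m)$. For $f=(1+x^2)g$, we deduce
$$m\int_{|x-y|\le1/m}|f|\le2\|f_m\|_\infty+\sqrt{2m}\,\|f-f_m\|\lesssim\lambda_a(m)+m^{1/2-a}\lesssim\lambda_a(m).$$
Next, $m^{-1}\int_0^{2m}(1-\cos ux)du\ge1$ for $|x|>1/m$. Since $\Psi'=ig^*$,
$$\int_{|x|>1/m}\nu\le\frac1m\int_0^{2m}|\Psi(u)|du\le2\int_0^{2m}|g^*|\lesssim\lambda_a(m).\qquad\square$$

### 8.2. Proof of Proposition 4.1

A block that is not regular ends with a gap larger than $h$, and its length is at most twice that gap. Such blocks therefore have total length at most $T/16$, and there are at most $T/(32h)$ of them. The regular blocks discarded with them have total length at most $6h\cdot T/(32h)=3T/16$. At the right end, a further length of at most $7h\le T/4$ is lost. The retained quadruples thus cover a length at least $T/2$, and $T/(16h)\le B\le T/(4h)$.

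We have $\bar L(I)=\int\pi_I\,dL$, where $\pi_I(s)=|I|^{-1}\sum_{k\in I}\Delta_k1_{s\le t_k}$. This function equals 1 to the left of the span of $I$ and 0 to its right. Put $w=\pi_{I_4}-\pi_{I_1}$ and $v=\pi_{I_3}-\pi_{I_2}$. Both take values in $[0,1]$, and $w$ vanishes outside the span of the quadruple. The function $v$ vanishes outside the span of $I_2\cup I_3$, on which $w=1$.

It follows that $\tau_b=\int v\le4h$. If the span of $I_3$ starts at $t$, then
$$\tau_b\ge|I_3|^{-1}\sum_{k\in I_3}\Delta_k(t_k-t)\ge|I_3|/2\ge h/2.$$
The bounds on $S$ follow.

Write
$$X_b^\circ=\int w\,dL+\delta(\bar\varepsilon(I_4)-\bar\varepsilon(I_1)),\qquad W_b^\circ=V_b+\chi_b,$$
with $V_b=\int v\,dL$ and $\chi_b=\delta(\bar\varepsilon(I_3)-\bar\varepsilon(I_2))$. The triples $(X_b^\circ,V_b,\chi_b)$ are independent, since they use disjoint spans and indices. The variable $\chi_b$ is centered and independent of $(X_b^\circ,V_b)$. Both $\chi_b$ and the noise part of $X_b^\circ$ have variance at most $2\delta^2\Delta/h$.

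Adding a jump $x$ at a time where $v\ne0$ increases $X_b^\circ$ by exactly $x$. Applying Mecke's formula once, then twice, gives
$$\mathbb E(V_be^{iuX_b^\circ})=\tau_bg^*(u)\mathbb Ee^{iuX_b^\circ},\qquad
\mathbb E(V_b^2e^{iuX_b^\circ})=\Big((xg)^*(u)\int v^2+\tau_b^2g^*(u)^2\Big)\mathbb Ee^{iuX_b^\circ}. \tag{11}$$
The first equality implies (5). $\square$

We record three consequences. Let $A_b\ge|V_b|$ be the sum of the absolute jumps over the span of $I_2\cup I_3$. Its first six cumulants are at most $4hM$, so
$$\mathbb EA_b^q\lesssim h,\qquad q=1,\dots,6. \tag{12}$$
Next,
$$S^{-2}\sum_b\tau_b^2\le128h/T,\qquad S^{-2}\sum_b\mathbb E\chi_b^2\lesssim\frac{\delta^2\Delta}{Th^2}. \tag{13}$$
Finally, (H3), the Cauchy–Schwarz inequality and (13) give
$$\sum_b\big[(X_b-X_b^\circ)^2+(W_b-W_b^\circ)^2\big]\le\beta^2,\qquad\frac1S\sum_b\tau_b|X_b-X_b^\circ|\le16s_h. \tag{14}$$

### 8.3. Proof of Proposition 4.2

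Split $N^\circ=N^V+N^\chi$ according to $W_b^\circ=V_b+\chi_b$. By (11), $\mathbb EN^V=g^*\mathbb ED^\circ$. Hence
$$N-g^*D=(N-N^\circ)+(N^V-\mathbb EN^V)+g^*(D^\circ-D)+N^\chi+g^*(\mathbb ED^\circ-D^\circ). \tag{15}$$
By (14), $|N-N^\circ|_j\le\omega_{j,h}$ and $|g^*(D^\circ-D)|_j\le16\cdot2^js_h\gamma_j$. The last two terms of (15) are sums of independent centered variables. By (13) and $2^j\delta^2\Delta\le h^2$, their squared norms have expectation $\lesssim1/T$.

For the remaining term, view $Y_b(u)=V_be^{iuX_b^\circ}$ as an element of $\mathbb L^2(\mathcal B_j,du/2\pi)$, and let $\bar Y_b=Y_b-\mathbb EY_b$. Then
$$|N^V-\mathbb EN^V|_j^2\le\frac2{S^2}\sum_b\big(2^jV_b^2+\tau_b^2\|g\|^2\big)+O,\qquad O=\frac1{S^2}\sum_{b\ne b'}\langle\bar Y_b,\bar Y_{b'}\rangle.$$
The covariance operator $\Gamma_b$ of $Y_b$ is dominated by the operator with kernel $\mathbb E(V_b^2e^{i(u-u')X_b^\circ})$. By (11) and Plancherel's formula, its Hilbert–Schmidt norm satisfies
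$$\|\Gamma_b\|_{HS}^2\lesssim2^jh^2\big(\|xg\|^2+\|g\|_1^2\|g\|^2\big)\lesssim2^jh^2.$$
The terms of $O$ attached to distinct unordered pairs are uncorrelated, and $\mathbb E|\langle\bar Y_b,\bar Y_{b'}\rangle|^2=\operatorname{tr}(\Gamma_b\Gamma_{b'})$. Therefore
$$\mathbb EO^2\le2S^{-4}\Big(\sum_b\|\Gamma_b\|_{HS}\Big)^2\lesssim2^j/T^2.$$

Now $O\le2^j/T+2^{-j}TO^2$ and $\sum V_b^2\le3(\sum W_b^2+\beta^2+\sum\chi_b^2)$. With (13), this shows that $|N^V-\mathbb EN^V|_j^2$ is at most the last term of (7) plus a nonnegative variable of expectation $\lesssim1/T$. Consequently
$$|N-g^*D|_j\le\sqrt2\,r_{j,h}+16\cdot2^js_h\gamma_j+Z,\qquad\mathbb EZ^2\lesssim1/T.$$
For an admissible pair, $|D-1|\le1/4$ on $\mathcal B_j$ and $16\cdot2^js_h\le\min(1/4,16r_{j,h})$. Dividing by $|D|\ge3/4$ ends the proof. $\square$

### 8.4. Proof of Proposition 4.3

Let $\mu$ be the random measure putting mass $|V_b|+|V_b|^3$ at $X_b^\circ$ for each $b$. Set $Q=m\sup_y\mu([y-1/m,y+1/m])$. For an interval $K$ of length $2/m$, Mecke's formula and (12) give
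$$\mathbb E\big[(A_b+A_b^3)1_{X_b^\circ\in K}\big]\le4h\,\mathbb E\int|g(x)|\big(1+(A_b+|x|)^2\big)1_{X_b^\circ+x\in K}\,dx\lesssim\frac{h\Lambda(m)}m.$$
Partition $\mathbb R$ into such intervals. By independence and (12), $\sum_K\operatorname{Var}\mu(K)\le\sum_b\mathbb E(A_b+A_b^3)^2\lesssim T$. Thus
$$\mathbb EQ\le2m\max_K\mathbb E\mu(K)+2m\Big(\sum_K\operatorname{Var}\mu(K)\Big)^{1/2}\lesssim T\Lambda(m)+m\sqrt T. \tag{16}$$

By (14), the observed configuration and all those in the definition of $\omega_{j,h}$ have the form $(X_b^\circ+\xi_b,W_b^\circ+\zeta_b)_b$ with $\sum(\xi_b^2+\zeta_b^2)\le4\beta^2$. The function $N$ of such a configuration differs from $N^\circ$ by
$$\frac1S\sum_b\zeta_be^{iu(X_b^\circ+\xi_b)}+\frac1S\sum_b(\chi_b+V_b)\big(e^{iu(X_b^\circ+\xi_b)}-e^{iuX_b^\circ}\big).$$
For $|u|\le m$, the part in $\zeta_b$ is bounded by $2\beta\sqrt B/S$, and the part in $\chi_b$ by $2m\beta(\sum\chi_b^2)^{1/2}/S$. Lemma 9.1 applies to the part in $V_b$. These bounds are uniform in $(\xi,\zeta)$, so for $j\le J$,
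$$\omega_{j,h}^2\lesssim\frac{\beta^2}{S^2}\Big(2^jB+2^jm^2\sum_b\chi_b^2+4^jQ\Big).$$
Using (13), (16) and $m^2\delta^2\Delta\le h$, we obtain
$$\mathbb E\omega_{j,h}^2\lesssim\frac{2^js_h^2}{h^2}+\frac{4^js_h^2}h\Big(\Lambda(m)+\frac m{\sqrt T}\Big).$$

Moreover $\sum W_b^2\le3(\sum V_b^2+\sum\chi_b^2+\beta^2)$. By (12), (13) and $m\delta^2\Delta\le h^2$, the last term of (7) has expectation $\lesssim2^j/T+2^js_h^2/(hT)$. Summing over $j\le J$ gives the result. $\square$

### 8.5. Proof of Theorem 5.1 and Corollary 5.1

**One band.** Let $\ell_j=|\hat g^*-g^*|_j$. Let $Z_j$ be the maximum of $Z_{j,h}$ over the $h\in\mathcal H$ with $2^j\delta^2\Delta\le h^2$. Put $Z_j=0$ if there is no such $h$ or if $2^j>T$. Then $\sum_j\mathbb EZ_j^2\lesssim\ln^2T/T$.

Suppose that $\hat h_j$ exists, and write $r=r_{j,\hat h_j}$. Proposition 4.2 gives two cases.

- If the band is kept, then $\ell_j\le(2+22\|g\|)r+Z_j$. Also $4r<\gamma_j+\ell_j\le2r+4\gamma_j/3+Z_j$, whence $\ell_j\le5\gamma_j/3+2Z_j$.
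- If it is set to zero, then $\ell_j=\gamma_j\le6r+\gamma_j/3+Z_j$, whence $\ell_j\le9r+2Z_j$.

If $\hat h_j$ does not exist, $\ell_j=\gamma_j$. In summary,
$$\ell_j\lesssim\gamma_j+Z_j\ \text{ always},\qquad\ell_j\lesssim r_{j,h}+Z_j\ \text{ if }2^j\le T\text{ and }(j,h)\text{ is admissible}. \tag{17}$$
In particular $\mathbb E\|\hat g-g\|^2\lesssim1$.

**A good window.** Fix $m=2^J\in\mathcal M$ and write $\Lambda=\Lambda(m)$. By the last bound, we may assume that the expression in braces in (8) is at most a small constant $c'$ depending on $M$. Let $h$ be the power of 2 with $2^{-10}<h\Lambda\le2^{-9}$.

If $c$ and $c'$ are small enough, then (4) and the definition of $\mathcal M$ imply
$$m\le T,\qquad h\in\mathcal H,\qquad m\delta^2\Delta\le h^2,\qquad m(2\delta^2\Delta/h)^{1/2}+32ms_h\le1/16.$$
Put $A=S^{-1}\sum_b\tau_b\min(2,m|X_b^\circ|)$. The function $\min(2,m|\cdot|)$ is subadditive, and a quadruple has length at most $8h$. So (4) gives
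$$\mathbb EA\le16h\Lambda+m(2\delta^2\Delta/h)^{1/2}.$$
By (13), $\operatorname{Var}A\lesssim1/T$. Hence $A+32ms_h\le1/4$ outside an event of probability $\lesssim1/T$. When this inequality holds, (14) shows that $(j,h)$ is admissible for every $j\le J$.

We use the second bound of (17) for these pairs, and the first bound in all other cases. This yields
$$\mathbb E\|\hat g-g\|^2\lesssim\|g-g_m\|^2+\sum_{j\le J}\mathbb Er_{j,h}^2+\frac{\|g\|^2+\ln^2T}T.$$
Proposition 4.3, with $1/h\lesssim\Lambda$ and $s_h^2\lesssim\sigma^2\Lambda^\kappa$, proves (8).

**The corollary.** By (4), $\mathcal M$ contains every $2^J\le c''/\Delta_*$, for some $c''$ depending on $M$. Assume $\Delta_*\le c''$ and let $m'$ be the largest of these values. If $m\le m'$, apply (8) with the power of 2 in $[m,2m)$. If $m>m'$, apply it with $m'$ and use
$$\|g-g_{m'}\|^2\le\|g-g_m\|^2+(m')^{-2}\int_{-m}^mu^2|g^*(u)|^2du.\qquad\square$$

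### 8.6. A coupling of two Lévy processes

Let $p$ be the probability density proportional to
$$\operatorname{sinc}^8(y)+\operatorname{sinc}^8(y+\pi/2)+\operatorname{sinc}^8(y-\pi/2),\qquad\operatorname{sinc}y=\frac{\sin y}y.$$
It is even, $p^*$ vanishes outside $[-8,8]$, and $p(y)$ lies between two positive multiples of $(1+|y|)^{-8}$. In particular $p(ty)\ge c_pp(y)$ for all $t\in(0,1]$, with a numerical $c_p\in(0,1]$. The function $p_\theta(y)=p(y)(1+\theta\cos32y)$ is a probability density for $0\le\theta\le1$. The numerical constant $\theta_0$ is that of Lemma 9.2.

**Lemma 8.1.** *Let $a,R>0$, $m=2^J\le T$, $\lambda=\lambda_a(m)$, $\Delta\lambda\le1$ and $0<\theta\le\theta_0$. There are compound Poisson processes $L,L'$ on one probability space, with associated functions $g_0,g_\theta$, such that:*

(i) *$g_0\in\mathcal G(a,R)$, and $g_\theta\in\mathcal G(a',R)$ whenever $0<a'\le a$ and $\theta\lambda m^{a'-1/2}\le1$;*

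(ii) *$\|g_\theta-g_0\|^2\gtrsim\theta^2\lambda^2/m$;*

(iii) *the errors $e_k=L'_{t_k}-L_{t_k}$ satisfy $\mathbb E\max_{h\in\mathcal H}h^\kappa\rho_h^2\lesssim\theta^2m^{-3}\lambda^{-\kappa}$ for every $\kappa\in[0,1]$.*

*Proof.* **The densities.** Put $\alpha_j=2^{j(1-2a)}/\lambda$ for $0\le j\le J$, so that $\sum\alpha_j=\lambda$. For a constant $c_2\in(0,1]$, define
$$\nu^{(1)}(x)=\sum_j\alpha_j2^jp(2^jx),\qquad\nu^{(2)}(x)=\sum_j\alpha_jp(2^j(x-1)),\qquad\nu_0=c_2(\nu^{(1)}+\nu^{(2)}),$$
$$\nu_\theta(x)=\nu_0(x)+c_2c_p\lambda\,(p_\theta-p)(m(x-1)).$$
Since $\nu^{(2)}(x)\ge c_p\lambda p(m(x-1))$, we have $0\le\nu_\theta\le2\nu_0$. The sixth moments of both Lévy densities are at most $Cc_2\sum\alpha_j2^{-j}\le C'c_2$. In this step, the constants $C,C'$ depend only on $a$.

For $k=1,3$, the $j$-th term of $x^k\nu^{(1)}$ or $x^k\nu^{(2)}$ has the form $\alpha_jP(y)p(y)$. Here $y=2^jx$ or $y=2^j(x-1)$, and $P$ is a polynomial of degree at most 3 with bounded coefficients. The Fourier transform of this term is bounded by $C\alpha_j2^{-j}1_{|u|\le8\cdot2^j}$. Summing over $j$,
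$$|(x^k\nu_0)^*(u)|\le Cc_2\lambda^{-1}(1+|u|)^{-2a}1_{|u|\le8m},$$
so that $\|x^k\nu_0\|_{(a)}\le Cc_2$.

Likewise, $x^k(\nu_\theta-\nu_0)$ has $\mathbb L^2$-norm at most $Cc_2\theta\lambda m^{-1/2}$, and its Fourier transform vanishes outside $[-40m,40m]$. This gives (i) once $c_2$ is fixed small enough in terms of $(a,R)$. Integrating over $x\ge1$ gives (ii).

**The coupling.** Write $L$, with Lévy density $\nu_0$, as the sum of three independent compound Poisson processes.

- The *closing jumps* have Lévy density $c_2\nu^{(1)}$. They occur at rate $c_2\lambda$, with sizes $z/m$. The density $q$ of $z$ is a mixture of densities $tp(t\,\cdot)$ with $t=2^j/m\le1$.
- The *marked jumps* have Lévy density $c_2c_p\lambda p(m(x-1))$. They occur at rate $c_2c_p\lambda/m$, with sizes $1+y/m$, where $y$ has density $p$.
- The other jumps account for the rest of $\nu_0$.

The closing times cut $(0,\infty)$ into cycles $\mathcal C_i$, each containing its right end point. Consider a cycle with marked variables $y_1,\dots,y_K$ and closing variable $z$. Apply the map of Lemma 9.2 to $(y_1,z)$, then to $y_2$ and the updated closing variable, and so on.

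Given the jump times, induction shows that the final vector has law $p_\theta^{\otimes K}\otimes q$. Define $L'$ with these new sizes, keeping all jump times and all other jumps. Then $L'$ is a Lévy process with Lévy density $\nu_\theta$.

Each step preserves the sum of the two sizes involved. Hence $Y_t=L'_t-L_t$ vanishes at every closing time. If $\mathcal C_i$ contains $K_i$ marked jumps, then
$$|Y_t|\le dK_i\ \text{ on }\mathcal C_i,\qquad d=C_0\theta/m.$$
Given the jump times, the restrictions of $Y$ to the cycles are independent. Each has a symmetric law, because the map is odd and $p,q$ are even.

**The size of the errors.** Let $h_0=1/\lambda\ge\Delta$, and cover $(0,T]$ by $\lceil T/h_0\rceil$ consecutive cells of length $h_0$. For the $l$-th cell, consider the union of the cycles meeting it. Let $H_l$ be its length and $K^{(l)}$ its number of marked jumps.

The length $H_l$ is stochastically dominated by $h_0$ plus two exponential variables with mean $h_0/c_2$. Given the closing times, $K^{(l)}$ is Poisson with mean at most $H_l/(h_0m)$. Therefore
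$$\mathbb E\big[(1+H_l/h_0)^4(K^{(l)})^4\big]\lesssim1/m. \tag{18}$$
As $K^{(l)}$ is an integer, the same bound holds with squares in place of fourth powers. In particular $\mathbb EY_t^2\lesssim d^2/m$, and by (3),
$$\mathbb E\max_{h\in\mathcal H}\rho_h^2\lesssim d^2/m. \tag{19}$$

For $h\ge h_0$ we also need the cancellation between cycles. Set
$$P_i=\sum_{k:\,t_k\in\mathcal C_i}\Delta_k|Y_{t_k}|\le dK_i(|\mathcal C_i|+h_0),$$
and let $G_l$ be the sum of the $P_i^2$ over the cycles meeting cell $l$. By (18),
$$\mathbb EG_l\lesssim h_0^2d^2/m,\qquad\mathbb EG_l^2\lesssim h_0^4d^4/m.$$
For a regular block $I$, let $Y_{I,i}=\sum_{k\in I,\,t_k\in\mathcal C_i}\Delta_kY_{t_k}$. Since $|I|\ge h$,
$$Th\rho_h^2\le\sum_I\Big(\sum_iY_{I,i}\Big)^2\le\sum_lG_l+O_h,\qquad O_h=\sum_{i\ne i'}\sum_IY_{I,i}Y_{I,i'}.$$

By conditional independence and symmetry, the terms of $O_h$ attached to distinct unordered pairs $\{i,i'\}$ are orthogonal given the jump times. The inner sum is bounded by $P_iP_{i'}$, and it vanishes unless both cycles meet the span of one regular block. There are at most $T/h$ such spans, and each meets $O(h/h_0)$ cells. Minkowski's inequality gives
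$$\mathbb EO_h^2\le2\sum_I\mathbb E\Big(\sum_{l:\text{ cell }l\text{ meets the span of }I}G_l\Big)^2\lesssim\frac{Th\,h_0^2d^4}m.$$
Sum the square roots over the dyadic $h\in[h_0,1]$. As $m\le T$,
$$\sum_h\mathbb E|O_h|\lesssim h_0d^2\sqrt{T/m}\le h_0d^2T/m.$$
The expectation of $\sum_lG_l$ obeys the same bound. Hence
$$\mathbb E\max_{h\in\mathcal H,\,h\ge h_0}h\rho_h^2\lesssim h_0d^2/m. \tag{20}$$
Finally, $h^\kappa\le h_0^\kappa$ for $h\le h_0$, and $h^\kappa\le h_0^{\kappa-1}h$ for $h\ge h_0$. So (19) and (20) imply (iii). $\square$

### 8.7. Proof of Theorem 6.1 and Proposition 6.1

Write $m=m_*$ and $\lambda=\lambda_a(m)$, and take $c_1\le1$.

**Upper bound.** By Proposition 3.1 and (10), $m\in\mathcal M$ if $c_1$ is small. By (9), $m/T\le m^{-2a}$ and $m/\sqrt T\le m^{1/2-a}\le\lambda$. The error term in (8) is therefore $\lesssim\sigma^2m^2\lambda^{2+\kappa}\le m^{-2a}$. Lastly, $\ln^2T/T\lesssim T^{-2a/(2a+1)}\le m^{-2a}$.

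**Lower bound.** By maximality of $m$, one of the two inequalities in (9) fails at $2m$.

*First case: the second inequality fails.* Since $\lambda_a(2m)^2\le3\lambda^2$, we have $\sigma^2\gtrsim m^{-2a-2}\lambda^{-2-\kappa}$. Apply Lemma 8.1 with $\theta=c_3m^{1/2-a}/\lambda$, where $c_3\le\theta_0$. Both $g_0$ and $g_\theta$ belong to $\mathcal G(a,R)$, and the expectation in (iii) is $\lesssim c_3^2\sigma^2$. For $c_3$ small, the event $\Omega=\{\max_hh^\kappa\rho_h^2\le\sigma^2\}$ has probability at least $1/2$.

Take $\varepsilon$ independent of the coupling. Compare the process $L$ with errors $(L'_{t_k}-L_{t_k})1_\Omega$ and the process $L'$ with no errors. Both models satisfy (H3), and they produce the same observations on $\Omega$. For any estimator, the sum of the two risks is therefore at least
$$\tfrac12\mathbb P(\Omega)\|g_\theta-g_0\|^2\gtrsim\theta^2\lambda^2/m. \tag{21}$$
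The right-hand side equals $c_3^2m^{-2a}$.

*Second case: $T<(2m)^{2a+1}$.* This is the classical situation, and we take $e=0$. Let $\phi\ge0$ be smooth, nonzero and supported in $(0,1)$. For $\eta\in\{0,1\}^m$, set
$$\nu_\eta(x)=c_4\Big(p(x)+m^{-a}\sum_{i=0}^{m-1}\eta_i\phi(m(x-1)-i)\Big).$$
The sum over $i$, multiplied by $x$ or $x^3$, has Sobolev norm $O(m^k)$ at each integer order $k$. By interpolation its norm is $O(m^a)$ at order $a$. So $x\nu_\eta\in\mathcal G(a,R)$ for $c_4$ small.

Suppose that $\eta,\eta'$ differ in one coordinate. Then $\|x\nu_\eta-x\nu_{\eta'}\|^2\gtrsim m^{-2a-1}$, and different coordinates act on disjoint intervals. The Hellinger affinity of the two Poisson jump measures on $[0,T]$ is
$$\exp\Big(-\frac T2\int(\sqrt{\nu_\eta}-\sqrt{\nu_{\eta'}})^2\Big)\ge\exp(-CTm^{-2a-1})\gtrsim1.$$
Passing to the observations can only increase it. Assouad's lemma (Tsybakov (2009), Theorem 2.12) states that, when these affinities are bounded below, every estimator of $\eta$ has maximal Hamming risk $\gtrsim m$. The $\mathbb L^2$-risk is thus $\gtrsim m\cdot m^{-2a-1}$. This proves Theorem 6.1.

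**Proposition 6.1.** Now let $m$ be the power of 2 in $[\sigma^{-1/(a'+1)},2\sigma^{-1/(a'+1)})$. Since $a>1/2$, the quantity $\lambda=\lambda_a(m)$ is bounded. For large $T$ we have $m\le T$ and $\Delta\lambda\le1$.

Apply Lemma 8.1 with $\theta=c_3m^{1/2-a'}/\lambda$. Then $g_0\in\mathcal G(a,R)$, $g_\theta\in\mathcal G(a',R)$, and again $\mathbb P(\Omega)\ge1/2$ for $c_3$ small. By (21), the sum of the two risks is $\gtrsim m^{-2a'}\gtrsim\sigma^{2a'/(a'+1)}$. By assumption, the error-free risk at $g_\theta$ is of smaller order. The risk at $g_0$ therefore satisfies the claimed bound. $\square$

## 9. Appendix

The first lemma is a weighted, discrete relative of Loeper's (2006) comparison between the $\dot H^{-1}$ norm and the Wasserstein distance. Its smoothing step is that of Gallagher (1970).

**Lemma 9.1.** *Let $x_b,w_b,\xi_b$ be finitely many real numbers and $m>0$. Let $\mu$ put mass $|w_b|+|w_b|^3$ at $x_b$ for each $b$, and let $Q=m\sup_y\mu([y-1/m,y+1/m])$. Then, with a numerical constant $C$,*
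$$\int_{-m}^m\Big|\sum_bw_b\big(e^{iu(x_b+\xi_b)}-e^{iux_b}\big)\Big|^2\frac{du}{u^2}\le CQ\sum_b\xi_b^2.$$

*Proof.* Let $J_b$ be the interval between $x_b$ and $x_b+\xi_b$. The integrand equals $|F^*(u)|^2$, where $F=\sum_bw_b\operatorname{sign}(\xi_b)1_{J_b}$. The kernel $k=(m/2)1_{[-1/m,1/m]}$ satisfies $k^*\ge1/2$ on $[-m,m]$. By Plancherel's formula, it is enough to bound $\int(\sum_b|w_b|f_b)^2$, where $f_b=k\star1_{J_b}$.

We have $0\le f_b\le\min(1,m|\xi_b|)$ and $\int f_b=|\xi_b|$. Moreover $f_b(y)=0$ if $|y-x_b|>|\xi_b|+1/m$. By covering, $\mu([y-t,y+t])\le2Qt$ for $t\ge1/m$.

For the indices with $|\xi_b|\le1/m$, the Cauchy–Schwarz inequality gives
$$\Big(\sum|w_b|f_b(y)\Big)^2\le\mu([y-2/m,y+2/m])\sum f_b(y)^2.$$
The integral of the right-hand side is at most $4Q\sum\xi_b^2$.

Now restrict all sums to $|\xi_b|>1/m$, so that $f_b(y)\ne0$ implies $|y-x_b|\le2|\xi_b|$. Put $G(y)=\sum|\xi_b|f_b(y)$, whose integral is $\sum\xi_b^2$. For every $r>0$,
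$$\sum_{|\xi_b|\le r}|w_b|f_b(y)\le4Qr,\qquad\sum_{|\xi_b|>r}|w_b|^3\xi_b^{-2}f_b(y)\le\sum_{i\ge0}\frac{2Q\,2^{i+2}r}{(2^ir)^2}=\frac{16Q}r.$$
In the second bound, we grouped the indices according to $2^ir<|\xi_b|\le2^{i+1}r$. In both bounds, a nonempty group involves an interval of radius larger than $1/m$. By Hölder's inequality,
$$\sum|w_b|f_b(y)\le4Qr+(16Q/r)^{1/3}G(y)^{2/3}.$$
If $QG(y)=0$, the left-hand side vanishes. Otherwise, the choice $r=(G(y)/Q)^{1/2}$ bounds it by $C\sqrt{QG(y)}$. It remains to square and integrate. $\square$

**Lemma 9.2.** *There are numerical constants $\theta_0\in(0,1/2]$ and $C_0$ with the following property. Let $q$ be a finite mixture of densities $tp(t\,\cdot)$ with $t\in(0,1]$, and let $0<\theta\le\theta_0$. Then there is an odd measurable map $(y,z)\mapsto(y',z')$ which sends $p\otimes q$ to $p_\theta\otimes q$ and satisfies*
$$y'+z'=y+z,\qquad|y'-y|\le C_0\theta.$$

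*Proof.* Fix the sum $s=y+z$ and put $f(y)=p(y)q(s-y)$. This function is positive, integrable and vanishes at infinity. Its Fourier transform is supported in $[-16,16]$. The two-sided bound on $p$ gives, with a numerical constant,
$$f(y+v)\le C(1+|v|)^{16}f(y). \tag{22}$$

Fix a Schwartz function $k$ with $k^*(u)=1/(i(32-u))$ on $[-16,16]$. Then $(k'+32ik)\star f=f$. Hence
$$H(y)=\operatorname{Re}\big(e^{32iy}(k\star f)(y)\big)$$
satisfies $H'(y)=f(y)\cos32y$. By (22), $|H|\le C'f$, so $H$ vanishes at $\pm\infty$.

The functions $F(y)=\int_{-\infty}^yf$ and $F_\theta=F+\theta H$ are therefore increasing bijections from $\mathbb R$ onto the same interval, and $F_\theta'(y)=p_\theta(y)q(s-y)$. Define
$$y'=F_\theta^{-1}(F(y)),\qquad z'=s-y'.$$
For each $s$, this sends $p(y)q(s-y)dy$ to $p_\theta(y)q(s-y)dy$. Integrating over $s$ shows that it sends $p\otimes q$ to $p_\theta\otimes q$. The map is odd because $p,p_\theta,q$ are even.

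Finally, $|F_\theta(y')-F_\theta(y)|=\theta|H(y)|\le C'\theta f(y)$. By (22), $F_\theta'\ge f/2\ge c'f(y)$ on $[y-1,y+1]$, with a numerical $c'>0$. Taking $C_0=C'/c'$ and $\theta_0=\min(1/2,1/C_0)$ gives $|y'-y|\le C_0\theta$. $\square$
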